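# Using the fewest function evaluations to approximate selected entries of a Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that some off-diagonal entries of a Hessian are wanted, that nothing is known about the other entries, and that only function values are available. We ask how the least number of function evaluations depends on the positions of the wanted entries, viewed as the edges of a graph. If this graph is bipartite, with $n$ vertices, $m$ edges and $c$ components, then accuracy of order $p\ge2$ costs exactly $p(m+n-c)$ evaluations. We also determine the exact cost of every block pattern with sufficiently large blocks. The second formula shows that computing the cost is complete for the existential theory of the reals for each fixed $p\geq2$. It also shows that some patterns have no minimal sample set on any rectangular grid.

## 1 Introduction

When derivatives are unavailable, curvature has to be recovered from function values, and each value may be expensive. The *generalized simplex Hessian* (GSH) and the *generalized centered simplex Hessian* (GCSH) of Hare, Jarry-Bolduc and Planiden [9] recover it with accuracy of order 1 and order 2, respectively. Jarry-Bolduc and Planiden [10] showed how to aim these techniques at part of a Hessian. In particular, they approximate an arbitrary set of off-diagonal entries. For the set of all off-diagonal entries they use $n(n+1)/2+1$ evaluations at order 1 and $n^2+n+1$ at order 2, and they conjecture that both counts are minimal.

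In their construction, the cost depends only on how many entries are wanted and how many variables are involved. This raises a question. For the best possible method, how does the cost depend on *where* the wanted entries are?

The question differs from sparse Hessian estimation, where the unwanted entries are known to vanish and gradient differences lead to graph coloring [7, 12]. Here the unwanted entries are arbitrary and must be cancelled. It also differs from the choice of good weights on a given sample set, studied in [8].

The closest results come from algebra. Pratt [14] showed that the Waring rank of a differential operator is the number of queries needed to apply it to a homogeneous polynomial of the same degree. The formula of Carlini, Catalisano and Geramita [5] for the rank of a monomial implies that a single off-diagonal entry needs $2p$ evaluations at order $p\ge 2$. Carlini and Ventura [6] computed simultaneous Waring ranks of certain collections of monomials that share a variable. Ye and Lim [17] computed tensor ranks of several structured matrix-vector products, including symmetric and sparse ones. Tensor rank in general is complete for the existential theory of the reals [15, 16], but a set of Hessian entries gives a very special tensor, with no free coefficients.

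Our main goal is to find exact counts for large families of patterns, against all choices of sample points. For a bipartite pattern with $n$ vertices, $m$ edges and $c$ components, the count at order $p\ge2$ is $p(m+n-c)$. On these patterns the GCSH is therefore only $2c+1$ evaluations above the minimum. For block patterns with large blocks, the count is $p(m+\rho)$, where $\rho$ solves a minimum rank problem on the graph of blocks. Our second goal is to show that no simple formula should be expected in general, since $\rho$ can encode the minimum rank of any sign pattern. Along the way, the conjecture of [10] is confirmed at order 1 and refuted at order 2.

Section 2 defines the cost and relates it to rank-one matrices. Section 3 proves the exact formulas. Section 4 treats computational complexity and irrational sample points, and Section 5 lists what remains open.

## 2 Preliminaries

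The unit vectors are denoted by $e^i$, and $M^{ij}=e^i(e^j)^\top+e^j(e^i)^\top$. The letter $F$ denotes a subfield of $\mathbb R$. It is omitted from the notation when $F=\mathbb R$, and other subfields are used only in Theorem 19.

**Definition 1 (Pattern and inflation).** A *pattern* is a simple graph $G=(V,E)$ on $V=\{1,\dots,n\}$ with no isolated vertex. The edge $ij$ stands for the entry $\partial_i\partial_jf(x^0)$. The set consisting of $i$ and its neighbors is denoted by $\Gamma[i]$.

The pattern $G$ is an *inflation* of a pattern $G_0=(V_0,E_0)$ if $V$ is partitioned into nonempty cliques $C_u$, $u\in V_0$, with all edges between $C_u$ and $C_v$ when $uv\in E_0$, and none when $u\ne v$ and $uv\notin E_0$. We write $n_0=|V_0|$.

An inflation asks for the blocks indexed by $E_0$, together with the off-diagonal entries of the diagonal blocks. Every pattern is an inflation of itself.

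**Definition 2 (Stencil).** A finite set $X\subset\mathbb R^n$ is an *order-$p$ stencil* for $G$ if every edge $ij$ has weights $w_{ij}\in\mathbb R^X$ such that
$$\sum_{x\in X}w_{ij}(x)g(x)=\partial_i\partial_jg(0)\tag{1}$$
for all polynomials $g$ of degree at most $p+1$. The least size of an order-$p$ stencil contained in $F^n$ is denoted by $N_p^F(G)$.

If $\nabla^{p+1}f$ has Lipschitz constant $L$ on a ball that is centered at $x^0$ and contains $x^0+hX$, then Taylor's theorem gives
$$\Big|\frac1{h^2}\sum_{x\in X}w_{ij}(x)f(x^0+hx)-\partial_i\partial_jf(x^0)\Big|\le\frac{L\,|h|^p}{(p+2)!}\sum_{x\in X}|w_{ij}(x)|\,\|x\|^{p+2}.$$

Conversely, consider any deterministic method, possibly adaptive or nonlinear, with an error bound proportional to $L$, as in [9, 10]. It is exact on polynomials of degree at most $p+1$. Let $x^0+X$ be the set that it samples when $f=0$. If such a polynomial $g$ vanishes on $X$, then $f=g(\cdot-x^0)$ produces the same run, so $\partial_i\partial_jg(0)=0$ on every edge. By linear algebra, $X$ is an order-$p$ stencil. Hence $N_p(G)$ is the least worst-case number of evaluations among all these methods.

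With the coordinate directions of [10, Section 3.2], the GSH uses the stencil formed by $0$, the $e^i$, and the $e^i+e^j$ with $ij\in E$. The GCSH also uses their negatives, for a total of $2(|E|+n)+1$ points. At order 1 nothing can be saved. The proof is an instance of the closure under differentiation used by de Boor and Ron [4].

**Proposition 3.** *For every pattern, $N_1(G)=|E|+n+1$.*

*Proof.* The GSH gives the upper bound. Let $X$ be an order-1 stencil, and suppose that $g=a+\sum_i b_ix_i+\sum_{ij\in E}c_{ij}x_ix_j$ vanishes on $X$. By (1), every $c_{ij}$ is zero. Now $x_jg$ has degree at most 2 and vanishes on $X$, so (1) gives $b_i=0$ for every neighbor $i$ of $j$. Thus $g=a=0$. We have found $|E|+n+1$ linearly independent functions on $X$. ∎

Higher orders are handled through rank-one matrices.

**Definition 4 (Rank of a pattern).** A *decomposition* of $G$ over $F$ is a finite family of matrices $x(\omega)y(\omega)^\top$, $\omega\in\Omega$, with $x(\omega),y(\omega)\in F^n\setminus\{0\}$, whose span contains $M^{ij}$ for every $ij\in E$. The least value of $|\Omega|$ is denoted by $R_F(G)$.

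The next lemma converts between stencils and decompositions. Its case $p=1$ is the observation behind [14, Theorem 6]. The count of orthogonal subspaces in its proof is of the kind used for cubature formulas [13].

**Lemma 5.** *Let $G$ be a pattern.*

*(i) For every $p\ge1$, we have $N^F_p(G)\ge pR_F(G)$.*

*(ii) If $Y\subset\mathbb R^n\setminus\{0\}$ is finite and $\{yy^\top:y\in Y\}$ is a decomposition of $G$, then $N_p(G)\le p|Y|$ for every $p\ge2$.*

*Proof.* (i) Call $X\subset F^n$ *$p$-admissible* if (1) holds, with weights in $F$, for all monomials of degrees $2,\dots,p+1$. An order-$p$ stencil in $F^n$ is $p$-admissible, because a linear system over $F$ that is solvable over $\mathbb R$ is solvable over $F$. We show by induction that every $p$-admissible set has at least $pR_F(G)$ points.

The monomials of degree 2 give
$$M^{ij}=\sum_{x\in X}w_{ij}(x)\,xx^\top,\tag{2}$$
which settles $p=1$.

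Let $p\ge2$. Let $\mathcal D\subset F^X$ be spanned by the functions $x\mapsto w_{ij}(x)x_k$. Let $\mathcal H\subset F^X$ be spanned by the monomials of degrees $2,\dots,p$. These spaces are orthogonal by (1), so $|X|\ge\dim\mathcal D+\dim\mathcal H$.

Choose $\dim\mathcal H$ points of $X$ whose evaluation functionals form a basis of the dual of $\mathcal H$. These points form a $(p-1)$-admissible set. Hence $\dim\mathcal H\ge(p-1)R_F(G)$.

In the same way, choose $\Omega\subset X$ with $|\Omega|=\dim\mathcal D$ and scalars $c_\omega(x)$ such that $\phi(x)=\sum_{\omega\in\Omega}c_\omega(x)\phi(\omega)$ for all $\phi\in\mathcal D$ and $x\in X$. Then $w_{ij}(x)x=\sum_\omega c_\omega(x)w_{ij}(\omega)\omega$, and (2) becomes
$$M^{ij}=\sum_{\omega\in\Omega}w_{ij}(\omega)\,\omega\Big(\sum_{x\in X}c_\omega(x)x\Big)^{\!\top}.$$
Therefore $\dim\mathcal D\ge R_F(G)$, which completes the induction.

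(ii) Choose distinct nonzero numbers $\tau_1,\dots,\tau_p$ with $\sum_k1/\tau_k=0$, and put $\tau_0=0$. Interpolation gives weights $\gamma_k$ with $\varphi''(0)=\sum_{k=0}^p\gamma_k\varphi(\tau_k)$ for all polynomials $\varphi$ of degree at most $p$. The identity also holds for $\varphi(t)=\prod_{k=0}^p(t-\tau_k)$, whose coefficient of $t^2$ is zero. So it holds up to degree $p+1$.

Scale the vectors of $Y$ to a common length and write $M^{ij}=\sum_y c_y\,yy^\top$. Taking traces gives $\sum_yc_y=0$. For $g$ of degree at most $p+1$,
$$2\,\partial_i\partial_jg(0)=\sum_{y}c_y\,y^\top\nabla^2g(0)y=\sum_y\sum_{k=0}^pc_y\gamma_k\,g(\tau_ky).$$
The terms with $k=0$ cancel. Thus the points $\tau_ky$ with $k\ge1$ form an order-$p$ stencil. ∎

The main difficulty is to bound $R_F(G)$ from below. Fix a decomposition over $F$. For an $n\times n$ matrix $Q$, define a function on $\Omega$ by
$$\widehat Q(\omega)=x(\omega)^\top Q\,y(\omega).$$
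Call $Q$ *$G$-skew* if $Q_{ij}+Q_{ji}=0$ for every $ij\in E$, and set
$$B=\{\widehat Q:\ Q\in F^{n\times n}\text{ is $G$-skew}\}.$$

**Lemma 6.** *We have $|\Omega|\ge|E|+\dim B$. Moreover, let $Q$ have entries in an extension field $\mathbb F$ of $F$.*

*(i) If $Q$ is $G$-skew, then $\widehat Q$ lies in the $\mathbb F$-span of $B$.*

*(ii) If $\widehat Q=0$, then $Q$ is $G$-skew.*

*Proof.* Write $M^{ij}=\sum_\omega a^{ij}(\omega)x(\omega)y(\omega)^\top$ with $a^{ij}\in F^\Omega$. Then
$$\sum_\omega a^{ij}(\omega)\widehat Q(\omega)=Q_{ij}+Q_{ji},$$
which proves (ii). The $|E|$ vectors $a^{ij}$ are linearly independent, since the $M^{ij}$ are, and they are orthogonal to $B$. This proves the inequality. Item (i) holds because $G$-skewness is defined by linear equations over $F$. ∎

## 3 Approximating a pattern of off-diagonal entries

We first construct stencils for all patterns. We then prove that they are minimal in two settings.

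### 3.1 Choosing the directions

The second derivative along a direction $x$ involves unwanted entries of the Hessian. Their coefficients are recorded by
$$\pi(x)=(x_kx_l)_{k\le l,\ kl\notin E},$$
which includes all the squares $x_k^2$. Directions are economical when their vectors $\pi(x)$ span a small space.

**Definition 7 (Witness).** A vector $x$ is a *witness* of the edge $ij$ if $x_ix_j\neq0$ and the support of $x$ is contained in $\Gamma[i]\cap\Gamma[j]$. We define
$$\rho_F(G)=\min\ \dim\operatorname{span}\{\pi(x^{ij}):ij\in E\},$$
where the minimum is over all choices of a witness $x^{ij}\in F^n$ for each edge.

The witnesses $e^i+e^j$ show that $\rho_F(G)\le n$.

**Proposition 8.** *If $G$ is an inflation of $G_0$ and $p\ge2$, then $N_p(G)\le p\,(|E|+\rho(G_0))$.*

*Proof.* Take optimal witnesses for $G_0$. Lift each one to $\mathbb R^n$ by repeating its $u$-th coordinate throughout $C_u$. The lift of a witness of $uv$ is a witness of every edge of $G$ inside $C_u\cup C_v$. Under $\pi$, lifting only repeats coordinates. Thus $\rho(G)\le\rho(G_0)$.

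Now take optimal witnesses for $G$. Let $x$ be the witness of $ij$. For $\varepsilon,\delta\in\{\pm1\}$, obtain $x^{\varepsilon\delta}$ by multiplying $x_i$ by $\varepsilon$ and $x_j$ by $\delta$. Each of $i$ and $j$ is adjacent to all the other vertices in the support of $x$, so $\pi(x^{\varepsilon\delta})=\pi(x)$. Also
$$\sum_{\varepsilon,\delta}\varepsilon\delta\,x^{\varepsilon\delta}(x^{\varepsilon\delta})^\top=4x_ix_jM^{ij}.$$

Let $\mathcal S$ be the span of all the matrices $x^{\varepsilon\delta}(x^{\varepsilon\delta})^\top$, over all edges. Consider the map that erases the entries indexed by edges. On $\mathcal S$, its kernel is the span of the $M^{ij}$ and its image has dimension $\rho(G)$. Hence $\dim\mathcal S=|E|+\rho(G)$. Choose a basis of $\mathcal S$ among its rank-one generators and apply Lemma 5(ii). ∎

### 3.2 Approximating a bipartite pattern

For the lower bound we construct a linear map into $B$ with a small kernel. The map depends on an indeterminate $t$. The substitution $t\mapsto1/t$ allows a vector in its kernel to be reused as a parameter of the map.

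**Lemma 9.** *Let $H$ be an induced bipartite subgraph of $G$ with $n_H$ vertices and $c_H$ components. For every decomposition of $G$, we have $\dim B\ge n_H-c_H$.*

*Proof.* Let $V_1,V_2$ be the two sides of $H$. Let $t$ and $\lambda=(\lambda_i)_{i\in V(H)}$ be independent indeterminates, and put $\mathbb F=F(t,\lambda)$. Vectors $z\in\mathbb F^{V(H)}$ are extended by zero to $V$, and $z^1,z^2$ denote their parts on $V_1,V_2$.

For $s,s'\in\{t,1/t\}$ and $\omega\in\Omega$, define
$$P^\omega_s(z)=\big((z^1+sz^2)^\top x(\omega),\ (sz^1+z^2)^\top y(\omega)\big)\in\mathbb F^2,$$
$$D_{s,s'}(z,u)(\omega)=\det\big(P_s^\omega(z),P_{s'}^\omega(u)\big).$$
Then $D_{s,s'}(z,u)=\widehat Q$ for
$$Q=(z^1+sz^2)(s'u^1+u^2)^\top-(u^1+s'u^2)(sz^1+z^2)^\top.$$
For an edge $ij$ of $H$ with $i\in V_1$ and $j\in V_2$,
$$Q_{ij}+Q_{ji}=(1-ss')(z_iu_j-z_ju_i).\tag{3}$$
For all other edges of $G$ this sum is zero, because $H$ is induced.

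*Step 1: two conjugate kernels.* For $s\in\{t,1/t\}$, put
$$K_s=\{z:D_{1/s,s}(z,\lambda)=0\},\qquad \Omega_s=\{\omega:P^\omega_{1/s}(z)\ne0\text{ for some }z\in K_s\}.$$
By (3) and Lemma 6(i), the linear map $z\mapsto D_{1/t,t}(z,\lambda)$ takes values in the $\mathbb F$-span of $B$. With $k=\dim K_t$, this gives $\dim B\ge n_H-k$. It remains to prove that $k\le c_H$.

The automorphism of $\mathbb F$ that fixes $F(\lambda)$ and sends $t$ to $1/t$ maps $K_t$ onto $K_{1/t}$. Consequently $\dim K_{1/t}=k$ and $\Omega_t=\Omega_{1/t}$. Denote this common set by $\Omega'$. Since $\mathbb F$ is infinite, there is a $z\in K_t$ with $P_{1/t}^\omega(z)\ne0$ for every $\omega\in\Omega'$.

*Step 2: specialization.* For a parameter vector $\mu$, consider the following linear system in $u$:
$$D_{t,1/t}(u,\mu)=0,\qquad P_t^\omega(u)=0\quad\text{for all }\omega\notin\Omega'.\tag{4}$$
When $\mu=\lambda$, its solution space is $K_{1/t}$, which has dimension $k$. The coefficients of (4) are polynomials in $\mu$ over $F(t)$. Its minors of size $n_H-k+1$ vanish at the indeterminates $\lambda$, so they vanish identically. Therefore, when $\mu=z$, the solution space has dimension at least $k$.

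*Step 3: bounding the solutions.* Let $u$ solve (4) with $\mu=z$. If $\omega\in\Omega'$, then $P_t^\omega(u)$ and $P_t^\omega(\lambda)$ are both multiples of the nonzero vector $P^\omega_{1/t}(z)$. If $\omega\notin\Omega'$, then $P_t^\omega(u)=0$. In both cases $D_{t,t}(u,\lambda)(\omega)=0$.

By Lemma 6(ii) and (3),
$$(1-t^2)(u_i\lambda_j-u_j\lambda_i)=0$$
on every edge of $H$. So $u_i/\lambda_i$ is constant on each component of $H$. The solution space has dimension at most $c_H$, and hence $k\le c_H$. ∎

This gives the first exact formula. No assumption is made on the sizes of the blocks.

**Theorem 10 (Cost of a bipartite pattern).** *Let $G_0$ be a bipartite pattern with $n_0$ vertices and $c$ components. Let $G=(V,E)$ be $G_0$ itself or any inflation of it. For every $p\ge2$,*
$$N_p(G)=p\,(|E|+n_0-c).$$

*Proof.* One vertex from each $C_u$ induces a copy of $G_0$. Lemmas 9 and 6 give $R(G)\ge|E|+n_0-c$, and Lemma 5(i) gives the lower bound.

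For the upper bound, use the witnesses $e^u+e^v$ in $G_0$. Apart from zero coordinates, their images under $\pi$ are the vectors $e^u+e^v$ themselves. For each component of $G_0$, they are orthogonal to the vector that equals $1$ on one side of that component, $-1$ on the other side, and $0$ elsewhere. Thus $\rho(G_0)\le n_0-c$, and Proposition 8 applies. ∎

**Corollary 11.** *For $p\ge2$, the least numbers of function evaluations are as follows.*

| Wanted entries | Evaluations |
|---|---|
| The superdiagonal of an $n\times n$ Hessian | $2p(n-1)$ |
| An $a\times b$ block coupling two disjoint groups of variables | $p(ab+a+b-1)$ |
| The nearest-neighbor entries of a $k\times k$ grid of variables | $p(3k^2-2k-1)$ |
| The $m$ entries above the diagonal in a block tridiagonal pattern with $n_0\ge2$ diagonal blocks | $p(m+n_0-1)$ |
| All off-diagonal entries of an $n\times n$ Hessian | $p\big(\binom n2+1\big)$ |

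*Proof.* The first three patterns are connected and bipartite. The fourth is an inflation of a path, and the fifth is an inflation of a single edge. ∎

For all off-diagonal entries, Proposition 3 confirms the order-1 count conjectured in [10]. At order 2 the minimum is $n^2-n+2$, which is below the conjectured $n^2+n+1$. On a connected bipartite pattern, by contrast, no method saves more than three evaluations over the GCSH. The next example shows how to save them.

**Example 12.** Let $G$ be bipartite and fix a spanning forest. Write $A=\nabla^2f(x^0)$ and
$$q(y)=\frac{f(x^0+hy)+f(x^0-hy)}{h^2}=\frac{2f(x^0)}{h^2}+y^\top Ay+O(h^2).$$
Compute $q(e^i+e^j)$ for every edge, and $q(e^i-e^j)$ for every edge of the forest. This takes $2(|E|+n-c)$ evaluations.

For an edge $ij$ of the forest, put $\sigma_{ij}=\frac12\big(q(e^i+e^j)+q(e^i-e^j)\big)$ and use
$$A_{ij}=\tfrac14\big(q(e^i+e^j)-q(e^i-e^j)\big)+O(h^2).$$
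Any other edge $ij$ is spanned by a path $i=v_0,\dots,v_r=j$ in the forest, with $r$ odd. The unwanted terms telescope, giving
$$A_{ij}=\tfrac12\Big(q(e^i+e^j)-\sum_{k=1}^r(-1)^{k-1}\sigma_{v_{k-1}v_k}\Big)+O(h^2).$$

### 3.3 Approximating a pattern with large blocks

Now let $G_0$ be arbitrary. We show that when the blocks are large, every decomposition of $G$ contains witnesses for $G_0$.

**Lemma 13.** *Let $G$ be an inflation of $G_0$ with $|C_u|\ge4n_0|E_0|$ for all $u$. For every decomposition of $G$ over $F$, we have $\dim B\ge\rho_F(G_0)$.*

*Proof.* Put $d=\dim B$. Since $\rho_F(G_0)\le n_0$, we may assume that $d<n_0$. For $u\in V_0$, let $\Gamma_u\subset V$ be the union of $C_u$ and the cliques adjacent to it. Call $\omega$ *aligned with $u$* if $y(\omega)$ is a multiple of $x(\omega)$ and the support of $x(\omega)$ lies in $\Gamma_u$.

*Step 1: there is a subspace $U_u\subset F^{C_u}$ of codimension at most $2d$ such that $z^\top x(\omega)=z^\top y(\omega)=0$ whenever $z\in U_u$ and $\omega$ is not aligned with $u$.*

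Let $\mathcal P$ be the space of pairs $(\xi,\eta)\in F^n\times F^n$ that agree on $\Gamma_u$. For $(\xi,\eta)\in\mathcal P$ and $z\in F^{C_u}$, the matrix $Q=z\eta^\top-\xi z^\top$ satisfies
$$Q_{kl}+Q_{lk}=z_k(\eta_l-\xi_l)+z_l(\eta_k-\xi_k).$$
This is zero on every edge, because all neighbors of $C_u$ lie in $\Gamma_u$. So each pair defines a linear map from $F^{C_u}$ to $B$, namely
$$z\mapsto\widehat Q=(z^\top x)(\eta^\top y)-(\xi^\top x)(z^\top y).\tag{5}$$

Suppose that $\omega$ is not aligned with $u$. Then the map $(\xi,\eta)\mapsto(\xi^\top x(\omega),\eta^\top y(\omega))$ sends $\mathcal P$ onto $F^2$. Indeed, if $x(\omega)$ and $y(\omega)$ are independent, the pairs with $\xi=\eta$ suffice. Otherwise both vectors are nonzero at some $k\notin\Gamma_u$, and the pairs $(e^k,0)$ and $(0,e^k)$ suffice.

As $F$ is infinite, we can choose two pairs in $\mathcal P$ whose images in $F^2$ are independent for every such $\omega$. Let $U_u$ be the common kernel of the two corresponding maps (5). It has codimension at most $2d$. If $z\in U_u$ and $\omega$ is not aligned with $u$, then $(z^\top x(\omega),z^\top y(\omega))$ is parallel to two independent vectors, so it is zero.

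*Step 2: counting bad pairs.* Fix $uv\in E_0$, and let $\Omega_{uv}$ be the set of indices aligned with both $u$ and $v$. Call $(a,b)\in C_u\times C_v$ *bad* if $x_a(\omega)y_b(\omega)=0$ for all $\omega\in\Omega_{uv}$.

Consider matrices $Q$ supported on $C_u\times C_v$. By Lemma 6(ii), the map $Q\mapsto\widehat Q$ is injective on them. If $Q$ is supported on bad pairs, then $\widehat Q$ vanishes on $\Omega_{uv}$. If $Q\in U_u\otimes U_v$, then $\widehat Q$ vanishes outside $\Omega_{uv}$, by Step 1. These two spaces of matrices therefore meet only in zero. The number of bad pairs is at most
$$|C_u||C_v|-(|C_u|-2d)(|C_v|-2d)\le2d\,(|C_u|+|C_v|).$$

*Step 3: extracting witnesses.* Orient each edge of $G_0$, and choose $a_u\in C_u$ uniformly and independently for each $u$. By Step 2, the pair $(a_u,a_v)$ is bad with probability at most $d/(n_0|E_0|)<1/|E_0|$. So we can fix a choice for which no edge of $G_0$ gives a bad pair.

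For each $uv\in E_0$, pick $\omega_{uv}\in\Omega_{uv}$ with $x_{a_u}(\omega_{uv})y_{a_v}(\omega_{uv})\ne0$. Since $\omega_{uv}$ is aligned with $u$ and $v$, the vector
$$x^{uv}=\big(x_{a_w}(\omega_{uv})\big)_{w\in V_0}$$
is a witness of $uv$ in $G_0$.

If $w$ and $w'$ are equal or nonadjacent in $G_0$, then the function $x_{a_w}y_{a_{w'}}$ belongs to $B$. Form the matrix of values of these functions at the indices $\omega_{uv}$. Its rank is at most $d$. Since $y(\omega_{uv})$ is a nonzero multiple of $x(\omega_{uv})$, its column indexed by $uv$ is a nonzero multiple of $\pi(x^{uv})$. Hence $\rho_F(G_0)\le d$. ∎

**Theorem 14 (Cost of a pattern with large blocks).** *Let $G_0$ be any pattern, and let $G=(V,E)$ be an inflation with $|C_u|\ge4n_0|E_0|$ for all $u$. For every $p\ge2$,*
$$N_p(G)=p\,(|E|+\rho(G_0)).$$
*Moreover, $N_p^F(G)\ge p\,(|E|+\rho_F(G_0))$ for every subfield $F$ of $\mathbb R$.*

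*Proof.* The lower bounds follow from Lemmas 13, 6 and 5(i). The upper bound is Proposition 8. ∎

The proofs of Theorems 10 and 14 also show that, for these patterns, $N_p(G)/p$ equals both the tensor rank $R(G)$ and the real simultaneous Waring rank of the monomials $x_ix_j$, $ij\in E$.

**Example 15.** Let $G_0$ be the band pattern in which $u$ and $v$ are adjacent when $1\le|u-v|\le b$, where $b<n_0$. The indicator vectors of the $n_0-b$ intervals $\{u,\dots,u+b\}$ witness all the edges. Conversely, the first nonzero coordinate of a witness of the edge $\{u,u+b\}$ is in position $u$. So the images under $\pi$ of witnesses of these $n_0-b$ edges are independent. Thus $\rho(G_0)=n_0-b$, and a block banded pattern with large blocks costs exactly $p(|E|+n_0-b)$ evaluations.

The condition on the block sizes cannot be dropped.

**Example 16.** Let $G$ be the cycle $1,2,3,4,5$. Each witness is supported on its edge, so the five vectors $\pi(x^{ij})$ form a cyclic bidiagonal matrix with positive entries. Its determinant is a sum of two positive products. Hence $\rho(G)=5$, and Proposition 8 gives $10p$ evaluations.

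Nine directions suffice, however. Put $a=3e^1+5e^3$ and $b=4e^5+5e^3$, and take
$$a\pm3e^2,\qquad e^2\pm e^3,\qquad e^3\pm e^4,\qquad b\pm4e^4,\qquad z=3e^1+5e^3+4e^5.$$
Differences of the paired matrices $yy^\top$ yield $M^{12},M^{23},M^{34}$ and $M^{45}$. Their sums yield $aa^\top-9e^3(e^3)^\top$ and $bb^\top-16e^3(e^3)^\top$. These last two matrices add up to $zz^\top-12M^{15}$. By Lemma 5(ii), $N_p(G)\le9p$ for $p\ge2$.

## 4 Computing the least number of function evaluations

We now show that the formula of Theorem 14 contains a hard problem. For a matrix $\Sigma$ with entries in $\{+,-,0\}$, let $\operatorname{mr}_F(\Sigma)$ be the least rank of a matrix over $F$ with these signs. Let $\exists\mathbb R$ be the class of problems that reduce in polynomial time to the existential theory of the reals. It contains NP. We use two published results.

* **(A)** Deciding whether $\operatorname{mr}_{\mathbb R}(\Sigma)\le3$ is $\exists\mathbb R$-complete ([1], [3, Theorem 1.1]).
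* **(B)** There is a $\Sigma$ with $\operatorname{mr}_{\mathbb Q}(\Sigma)>\operatorname{mr}_{\mathbb R}(\Sigma)$ [2, 11].

Deleting zero rows or columns and duplicating columns do not change $\operatorname{mr}_F$. We may therefore assume that $\Sigma$ has no zero column and has at least two nonzero entries in each row.

Define a pattern $G_\Sigma$ as follows. There is a vertex $a_j$ for each column $j$ and a vertex $b_{ij}$ for each nonzero entry. For each row $i$, the vertices $b_{ij}$ form a clique. If $\Sigma_{ij}=-$, join $b_{ij}$ to $a_j$ by an edge. If $\Sigma_{ij}=+$, join them by a path of length two through a new vertex $b'_{ij}$. The edges outside the row cliques are called *links*, and their number is denoted by $\ell$.

**Lemma 17.** *We have $\rho_F(G_\Sigma)\ge\ell+\operatorname{mr}_F(\Sigma)$, with equality when $F=\mathbb R$.*

*Proof.* No link lies in a triangle, and the common neighbors of two vertices in a row clique belong to that clique. So a witness of a link is supported on the link, and a witness of an edge in a row clique is supported in the clique. In both cases $\pi(x)$ may be identified with the vector of squares $(x_v^2)_v$.

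Fix witnesses over $F$. The $\ell$ vectors of squares coming from links are linearly independent. To see this, eliminate first the coordinates $b_{ij}$ and then the coordinates $b'_{ij}$. The same elimination shows that, modulo their span, the vectors $e^{a_j}$ form a basis.

In this quotient, each link makes the unit vector at one end a negative multiple of the unit vector at the other end. Hence
$$e^{b_{ij}}\equiv\kappa_{ij}\,e^{a_j},$$
where $\kappa_{ij}\in F$ has the sign $\Sigma_{ij}$.

Add the vectors of squares of the witnesses of all edges in the $i$-th row clique. The sum is positive on that clique and zero elsewhere. In the quotient, its signs are therefore those of the $i$-th row of $\Sigma$. This proves the inequality.

Conversely, let $A$ be a real matrix of least rank with sign pattern $\Sigma$. Witness each link by its indicator vector, so that $\kappa_{ij}=\pm1$. Witness all edges of the $i$-th row clique by $\sum_j|A_{ij}|^{1/2}e^{b_{ij}}$, where the sum is over the nonzero entries. In the quotient, its vector of squares is the $i$-th row of $A$. The resulting span has dimension $\ell+\operatorname{rank}A$. ∎

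Let $G=(V,E)$ be the inflation of $G_0=G_\Sigma$ in which every clique $C_u$ has $4n_0|E_0|$ vertices. It can be constructed in polynomial time. Theorem 14 and Lemma 17 give, for every $p\ge2$,
$$N_p(G)=p\big(|E|+\ell+\operatorname{mr}_{\mathbb R}(\Sigma)\big),\qquad N^{\mathbb Q}_p(G)\ge p\big(|E|+\ell+\operatorname{mr}_{\mathbb Q}(\Sigma)\big).\tag{6}$$

**Theorem 18 (Complexity of the cost).** *Fix $p\ge2$. Given a pattern $G$ and an integer $k$, deciding whether $N_p(G)\le k$ is $\exists\mathbb R$-complete. In particular, it is NP-hard.*

*Proof.* Hardness follows from (A) and (6), with $k=p(|E|+\ell+3)$.

For membership, Proposition 8 allows us to assume that $k<p(|E|+n)$. Treat the coordinates of $k$ points and their weights as unknowns. Imposing (1) on every monomial of degree at most $p+1$ gives a polynomial system whose size is polynomial in $n$. It has a real solution if and only if $N_p(G)\le k$. ∎

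The same construction shows that sampling on a grid can be strictly suboptimal.

**Theorem 19 (Minimal stencils may avoid all rectangular grids).** *For every $k\ge1$ there is a pattern $G$ with the following property. For every $p\ge2$, each order-$p$ stencil contained in a grid $h_1\mathbb Z\times\dots\times h_n\mathbb Z$, with $h_1,\dots,h_n>0$, has at least $N_p(G)+pk$ points. The same holds for each order-$p$ stencil contained in $\mathbb Q^n$.*

*Proof.* Let $\Sigma$ be block diagonal, with $k$ copies of the sign pattern in (B). Minimum rank is additive over diagonal blocks, so $\operatorname{mr}_{\mathbb Q}(\Sigma)\ge\operatorname{mr}_{\mathbb R}(\Sigma)+k$. The claim for $\mathbb Q^n$ follows from (6).

Rescaling the coordinate axes multiplies each $\partial_i\partial_j$ by a nonzero constant, so it maps stencils for $G$ to stencils for $G$. A suitable rescaling maps the given grid to $\mathbb Z^n$. ∎

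## 5 Conclusion

At order 1, the cost of a set of off-diagonal entries depends only on the numbers of entries and variables, and the GSH attains it. From order 2 onward, the positions of the entries matter. Section 3 determined the exact cost of all bipartite patterns, of their inflations, and of all inflations with large blocks. Section 4 showed that computing the cost is $\exists\mathbb R$-complete in general, and that minimal sample sets can require irrational coordinates.

Several questions remain. We have no exact formula for arbitrary patterns with small blocks, and Example 16 shows that $\rho$ does not provide one. Odd cycles and scalar band patterns are natural next cases. The block size required in Theorem 14 has not been optimized, and patterns that include diagonal entries have not been treated. Finally, we minimized the number of evaluations and not the error constant. In Example 12 that constant can grow with the lengths of the paths in the forest, so it would be useful to know how many additional points are needed to keep it bounded.
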